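\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ave}{\mathrm{ave}}
\newcommand{\wh}{\widehat}

\title{\bf Telling Linear from Nonlinear Effects without Sparsity in\\
Ultra-high-dimensional Additive Partially Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent\textit{Abstract:}
When covariates outnumber observations, methods that find the nonlinear components of an additive partially linear model are justified by assuming that few components are nonzero. We show that this assumption can be dropped. The covariates, discrete or continuous, follow a pairwise graphical model with unknown base measures and an unknown, possibly dense, interaction matrix that obeys a spectral condition. All $p$ components may be nonzero, provided that the total signal is bounded. For $\ln p=o(n)$, a polynomial-time procedure identifies the nonlinear components at the minimax separation rate and estimates all nonlinear parts at the minimax uniform rate. Both rates equal those for independent covariates and a single nonzero component. In the same model, no procedure can tell a zero component from a linear one with a slope of constant size. The main tool is a dimension-free inequality for third cumulants. It shows that weights which balance the covariates only approximately leave a bias that is almost exactly linear.

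\medskip\noindent\textit{Key words and phrases:}
Covariate balance, dense signals, graphical model, minimax rate, semiparametric regression, structure identification.
\end{quotation}

\section{Introduction}

An additive partially linear model (APLM) lets some covariates act on a response through slopes and others through unknown curves. The data are $n$ independent copies of $(Y,Z,X)$ with
\begin{equation}\label{model}
Y=\mu+\sum_{k=1}^{p_1}Z_k\alpha_k+\sum_{\ell=1}^{p_2}\phi_\ell(X_\ell)+\varepsilon ,
\end{equation}
where the $Z_k$ are typically discrete, the $X_\ell$ are continuous, and $p=p_1+p_2$ may far exceed $n$. Structure identification is the task of sorting the $\phi_\ell$ into zero, linear and nonlinear functions.

Zhang, Cheng and Liu (2011) and Huang, Wei and Ma (2012) studied this task in fixed dimension, and Lian, Liang and Ruppert (2015) in high dimension. Li, Wang and Nettleton (2018) treated model (\ref{model}) with both $p_1$ and $p_2$ ultra-high. They split each $\phi_\ell$ into a slope and a nonlinear part, and select the two by separate penalties. Their theory assumes a fixed number of nonzero components, each bounded away from zero. Their maize application, however, selects 169 markers and 12 transcripts from 368 lines. This raises the question of how much of the structure can be identified when the model is not sparse.

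The sharper results on additive models do not answer it. Kotekal and Gao (2023) found the minimax detection rate for sparse additive signals in white noise. Wahl (2014) selected components under dependent designs by exhaustive search, with a signal condition that deteriorates as the number of components grows. The inference methods of Gregory, Mammen and Wahl (2021) and Bach et al.\ (2020) need sparsity both of the regression function and of the dependence among covariates. For a linear coefficient, sparsity of the precision matrix is enough (Zhu and Bradic, 2018), but with neither kind of sparsity a coefficient cannot be tested under Gaussian design (Cai and Guo, 2017; Bradic, Fan and Zhu, 2022). The recent bias corrections of Jin, Mackey and Syrgkanis (2025) and Gu et al.\ (2026) rely on nuisance estimates whose errors vanish.

We show that the two halves of structure identification behave in opposite ways. Let the covariates follow a pairwise graphical model as in Yang, Ning and Liu (2018), with a spectral condition in place of a sparse graph. The class contains all well-conditioned Gaussian designs, as well as Ising models and mixed binary and continuous designs. Let the total signal be bounded, and let the errors be heteroscedastic. If the components have $r$ derivatives, $p\ge n$ and $\ln p=o(n)$, we obtain three results.
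\begin{enumerate}
\item[(i)] Nonlinear components can be separated from the others at the $L_2$ distance
\[
\big(\sqrt{\ln p}/n\big)^{2r/(4r+1)}\vee\sqrt{\ln p/n}.
\]
\item[(ii)] All nonlinear parts can be estimated at the uniform rate $(\ln p/n)^{r/(2r+1)}$.
\item[(iii)] If $p_1/n^2\to\infty$, a zero component cannot be told from the component $x/10$.
\end{enumerate}
The rates in (i) and (ii) are optimal even for independent covariates and one nonzero component. For the nonlinear structure, therefore, the absence of sparsity costs only a constant factor. The price is a model for the design, and we show that some such restriction is necessary.

For Gaussian covariates the reason is simple. Linear functions of two covariates with correlation $\varrho$ have covariance of order $\varrho$, whereas their nonlinear parts have covariance of order $\varrho^2$; see Guo and Zhang (2022) for the use of this fact in additive models. Confounders too weak to be detected can thus add up to a large linear bias, but not to a large nonlinear one. In fixed dimension, a related form of identification underlies the endogeneity corrections of Park and Gupta (2012) and Breitung, Mayer and Wied (2022). For discrete or bounded covariates the Gaussian calculation is unavailable, and our main technical result, Theorem \ref{T:cum}, replaces it.

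Section \ref{S:method} states the cumulant inequality and constructs the balancing weights. Section \ref{S:ident} uses the weights for identification and estimation. Section \ref{S:lower} gives the lower bounds, and Section \ref{S:disc} discusses limitations. All proofs are in the Appendix.

\section{Methodology}\label{S:method}

\subsection{Model Setup}

We study each $\phi_\ell$ on $[0,1]$, which is the whole support of $X_\ell$ in the usual bounded setting. Let $\Pi$ be the orthogonal projection of $L_2[0,1]$ onto the affine functions, and define
\[
g_\ell=\phi_\ell-\Pi\phi_\ell,\qquad \mathcal S_N=\{\ell\le p_2: g_\ell\ne0\}.
\]
Li, Wang and Nettleton (2018) normalize $g_\ell$ by its average derivative instead. The set $\mathcal S_N$ is the same. For functions, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to $[0,1]$. For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_k$ the $\ell_k$ norm.

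Write $U=(X^\top,Z^\top)^\top\in\mathbb R^p$. For an additive function $F(u)=\sum_jf_j(u_j)$, let $\|F\|_+$ be the smallest value of $(\sum_js_j^2)^{1/2}$ such that
\[
|f_j(u)-f_j(u')|\le s_j(1+|u-u'|)\quad\text{for all }j,u,u'.
\]
One may take $s_j$ to be the absolute slope of a linear $f_j$, or the oscillation of a bounded one. Fix a constant $M\ge12$ and an integer $r\ge1$.

\begin{enumerate}
\item[(A1)] (\textit{Total signal}) The regression function in (\ref{model}) has $\|\cdot\|_+$ at most $M$, and $|\E Y|\le M$.
\item[(A2)] (\textit{Errors}) $\E(e^{t\varepsilon}\mid U)\le e^{Mt^2/2}$ for all real $t$.
\item[(A3)] (\textit{Smoothness}) $\|\phi_\ell^{(r)}\|_\infty\le M$ for all $\ell$.
\item[(A4)] (\textit{Graphical model}) The law of $U$ is
\[
P(du)\propto\exp(u^\top Ku/2)\prod_j\nu_j(du_j)
\]
for a positive definite matrix $K$ and probability measures $\nu_j$. Put $\Lambda_j(t)=\ln\int e^{tu}\nu_j(du)$ and $v_j=\sup_t\Lambda_j''(t)$. For some $\kappa\in[1/M,M]$ and all $j,t$,
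\[
v_j\le M,\qquad K\preceq\diag\{(v_j+\kappa)^{-1}\},\qquad
|\Lambda_j'''(t)|\le\min\{0.15\,\kappa^{3/2},\ 1.2\,\kappa^{1/2}\Lambda_j''(t)\}.
\]
\item[(A5)] (\textit{Nondegeneracy}) On $[0,1]$, each $X_\ell$ has a density between $1/M$ and $M$. Also $\Var(U_j\mid X_\ell=x)\ge1/M$ for $j\ne\ell$ and $x\in[0,1]$.
\end{enumerate}
Neither $K$ nor the $\nu_j$ are known. Assumption (A1) allows, for example, a few large components together with $p$ components of size $p^{-1/2}$. Two examples explain (A4).

\medskip\noindent\textit{Example 1 (bounded covariates of any type).}
Let $U\in[0,1]^p$ have law proportional to $\exp(u^\top Ju/2)\prod_j\nu_j^0(du_j)$, with arbitrary discrete or continuous $\nu_j^0$. Then (A4) holds whenever
\begin{equation}\label{width}
\lambda_{\max}(J)-\lambda_{\min}(J)<1 .
\end{equation}
Indeed, add a multiple of $I$ to $J$ to obtain $0\prec K\preceq I$, and absorb the change into the $\nu_j$. A law on $[0,1]$ has variance at most $1/4$. Its third central moment is bounded in absolute value both by the variance and by $1/(6\sqrt3)$. Hence $\kappa=3/4$ works. Condition (\ref{width}) allows interactions of constant size, and it allows every row of $J$ to have $\ell_1$ norm of order $\sqrt p$.

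\medskip\noindent\textit{Example 2 (Gaussian covariates).}
Let $U$ be normal, with a covariance matrix $\Sigma$ whose eigenvalues lie in $[1/M_0,M_0]$. Take normal $\nu_j$ of variance $1/(2M_0)$ and $K=2M_0I-\Sigma^{-1}$. Then $\Lambda_j'''=0$, and (A4) holds with $M$ depending only on $M_0$.

\medskip
Throughout,
\[
L=\ln(n\vee p)=o(n),\qquad \tau=(L/n)^{1/2},\qquad
\rho=\big(\sqrt L/n\big)^{2r/(4r+1)}\vee\tau .
\]
The letters $c,C$ denote positive constants that depend only on $M$ and $r$. ``With high probability'' means with probability at least $1-(n\vee p)^{-1}$ for all large $n$, uniformly over the model class.

\subsection{A Cumulant Inequality}

For a law $P$, let $P^\theta(du)\propto e^{\theta^\top u}P(du)$. Denote its expectation, covariance matrix and joint cumulants by $\E^\theta$, $\Sigma(\theta)$ and $\cum^\theta$.

\begin{theorem}\label{T:cum}
Let $P$ satisfy (A4), with $\Var_P(U_j)\ge1/M$ for all $j$. For every additive $F$, all vectors $a,b$ and all $\theta$,
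\[
\big|\cum^\theta\{F(U),\,a^\top U,\,b^\top U\}\big|
\le Ce^{C\|\theta\|}\,\|F\|_+\,\|\Sigma(\theta)a\|_4\,\|\Sigma(\theta)b\|_4 .
\]
The constant does not depend on the dimension.
\end{theorem}

The bound involves $\Sigma a$, the vector of covariances of $a^\top U$ with the covariates, and not $a$. This matters because $\Sigma^{-1}$ need not be bounded on $\ell_4$ uniformly in $p$. The vector $a$ can have large entries while every entry of $\Sigma a$ is small.

\subsection{Balancing Weights}\label{S:weights}

Fix $\ell$. Write $X=X_\ell$, let $W$ collect the other $p-1$ covariates, and let $F(W)$ be the sum of their effects and $\mu$. From now on $P^\theta$ denotes the tilt of the law of $W$ given $X=0$. By (A4), the law of $W$ given $X=x$ is $P^{x\gamma}$, where $\gamma=(K_{j\ell})_{j\ne\ell}$.

Weighting the observations by $\exp(-X\lambda^\top W)$ replaces $\gamma$ by $\delta=\gamma-\lambda$. The weighted regression of $Y$ on $X$ alone is then $\phi_\ell(x)+\E^{x\delta}F$, and
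\begin{equation}\label{curv}
\frac{d^2}{dx^2}\E^{x\delta}F=\cum^{x\delta}(F,\delta^\top W,\delta^\top W).
\end{equation}
We make no attempt to estimate the dense vector $\gamma$ consistently. By Theorem \ref{T:cum}, it is enough to make every entry of $\Sigma\delta$ small.

For two independent observations and a small constant $h$, put
\[
S=\tfrac12(X-X')\,I\{X,X'\in[0,h]\},\qquad \Delta=W-W',\qquad
G(\lambda)=\E\big(S\Delta\,e^{-S\lambda^\top\Delta}\big).
\]
Comparing pairs removes the unknown $\nu_\ell$, as in Liang and Qin (2000). The exponential form is that of interaction screening (Vuffray et al., 2016). We seek $\lambda$ with $\|G(\lambda)\|_\infty\le C\rho$. This is approximate balance in the sense of Athey, Imbens and Wager (2018), but it must hold in the population. We obtain it by soft thresholding, with the gradient updated recursively as in Nguyen et al.\ (2017).

Split the sample into five parts $\mathcal D_1,\ldots,\mathcal D_5$ of size $\lfloor n/5\rfloor$. Let $T=\lceil A_0\ln(1/\rho)\rceil$. From $\mathcal D_1$ form disjoint batches of
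\[
n_t=\big\lfloor(n/40)\{(t+1)^{-2}+(T+1)^{-1}\}\big\rfloor,\qquad t=0,\ldots,T,
\]
disjoint pairs. Let $\ave_t$ be the average over batch $t$. Let $[z]_R$ be $z$ clipped to $[-R,R]$, where $R=\rho^{-1/(4r)}$, and let $\mathrm{soft}(z,a)=\mathrm{sign}(z)(|z|-a)_+$ act coordinatewise.

\medskip\noindent\textbf{Algorithm 1.}
Set $\lambda_0=0$, $\wh G_{-1}=0$, $d_0=1$ and $\zeta_0=S$. For $t=0,\ldots,T$:
\begin{enumerate}
\item[(i)] if $t\ge1$, set $d_t=\|\lambda_t-\lambda_{t-1}\|$ and
$\zeta_t=S(e^{-S\lambda_t^\top\Delta}-e^{-S\lambda_{t-1}^\top\Delta})/d_t$, with $0/0=0$;
\item[(ii)] set $\wh G_t=\wh G_{t-1}+d_t\,\ave_t([\zeta_t]_R\,\Delta)$;
\item[(iii)] set $\lambda_{t+1}=\mathrm{soft}(\lambda_t+\eta\wh G_t,\ \eta A_1\rho)$.
\end{enumerate}
With $\overline W$ the mean of $W$ over $\mathcal D_2$, return the weight
\[
\omega_\ell=I\{0\le X\le1\}\exp\{-X\lambda_T^\top(W-\overline W)\}.
\]

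\medskip
The algorithm takes $O(np)$ operations for each $\ell$. Holding $\mathcal D_1$ and $\mathcal D_2$ fixed, define
\[
m_\ell(x)=\E(\omega_\ell Y\mid X_\ell=x)/\E(\omega_\ell\mid X_\ell=x),\qquad x\in[0,1].
\]

\begin{theorem}\label{T:deconf}
Let (A1), (A2), (A4) and (A5) hold. There are constants $h,\eta,A_0,A_1$, depending only on $M$ and $r$, such that with high probability
\[
\max_{\ell\le p_2}\|(m_\ell-\phi_\ell)''\|_\infty\le C\rho .
\]
On the same event, for all $\ell$, $x\in[0,1]$ and $k\ge1$,
\begin{equation}\label{moments}
\E(\omega_\ell\mid X_\ell=x)\ge c,\qquad
\E\{\omega_\ell^k(1+|Y|)^k\mid X_\ell=x\}\le C_k .
\end{equation}
\end{theorem}

Up to affine terms, Theorem \ref{T:deconf} turns (\ref{model}) into $p_2$ univariate regressions. No other component has to be estimated, and no smoothness is used.

\section{Structure Identification and Estimation}\label{S:ident}

Divide $[0,1]$ into $N$ equal cells. Let $B_N(x)$ be the vector of rescaled Legendre polynomials of degree at most $r$ on these cells, an orthonormal system in $L_2[0,1]$. For a basis $B$, the weighted fit on $\mathcal D_3$ is
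\begin{equation}\label{fit}
x\mapsto B(x)^\top\big\{\ave\big([\omega_\ell]_R\,B(X_\ell)B(X_\ell)^\top\big)\big\}^{-1}
\ave\big([\omega_\ell Y]_R\,B(X_\ell)\big),
\end{equation}
taken to be zero if the matrix is singular.

Let $\wh l_\ell$ be the fit (\ref{fit}) for an orthonormal basis of the affine functions. With $N=\lceil\rho^{-1/r}\rceil$, let $\wh\vartheta_\ell^{(4)}$ and $\wh\vartheta_\ell^{(5)}$ be the averages of
$[\omega_\ell\{Y-\wh l_\ell(X_\ell)\}]_R\,B_N(X_\ell)$
over $\mathcal D_4$ and $\mathcal D_5$. The selected set is
\[
\wh{\mathcal S}_N=\big\{\ell:\ \wh\vartheta_\ell^{(4)\top}\wh\vartheta_\ell^{(5)}>A_2\rho^2\big\}.
\]

\begin{theorem}\label{T:select}
Let (A1)--(A5) hold. For a suitable constant $A_2$, with high probability
\[
\{\ell:\|g_\ell\|_2\ge C\rho\}\ \subseteq\ \wh{\mathcal S}_N\ \subseteq\ \mathcal S_N .
\]
In particular, $\wh{\mathcal S}_N=\mathcal S_N$ with high probability if $\min_{\ell\in\mathcal S_N}\|g_\ell\|_2\ge C\rho$.
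\end{theorem}

No linear or zero component is declared nonlinear, however many weak effects of either kind are present. For estimation, let $\wh m_\ell$ be the fit (\ref{fit}) for $B_{N_0}$ with $N_0=\lceil(n/L)^{1/(2r+1)}\rceil$, and put $\wh g_\ell=\wh m_\ell-\Pi\wh m_\ell$.

\begin{theorem}\label{T:est}
Let (A1)--(A5) hold. With high probability,
\[
\max_{\ell\le p_2}\|\wh g_\ell-g_\ell\|_\infty\le C(L/n)^{r/(2r+1)} .
\]
\end{theorem}

Thus $\wh g_\ell\pm C(L/n)^{r/(2r+1)}$ are conservative confidence bands. They are simultaneous over all $x$ and $\ell$, and their coverage is uniform over the model class.

\section{Optimality and Limits}\label{S:lower}

The first lower bound shows that sparsity would not improve either rate. It is a random-design version of a standard argument (Ingster and Suslina, 2003; Kotekal and Gao, 2023).

\begin{theorem}\label{T:lower}
Let $p_2\ge n\vee p_1$. Consider the models satisfying (A1)--(A5) in which the covariates are independent, the $X_\ell$ are uniform, the $Z_k$ are Bernoulli$(1/2)$, and at most one component is nonzero. For some $c>0$:
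\begin{enumerate}
\item[(i)] every selector has $\sup\Pr(\wh{\mathcal S}_N\ne\mathcal S_N)\ge1/2-o(1)$, even if the supremum is restricted to models in which a nonzero $g_\ell$ has $\|g_\ell\|_2\ge c\rho$;
\item[(ii)] every estimator has $\sup\Pr\{\max_\ell\|\wh g_\ell-g_\ell\|_\infty\ge c(L/n)^{r/(2r+1)}\}\ge1/2-o(1)$.
\end{enumerate}
\end{theorem}

The second shows that the affine term left by Theorem \ref{T:deconf} cannot be removed. For Gaussian designs, results of this type are due to Cai and Guo (2017) and Bradic, Fan and Zhu (2022). Ours has binary $Z$ and uniform $X$, as in the simulations of Li, Wang and Nettleton (2018).

\begin{theorem}\label{T:slope}
Let $p_1/n^2\to\infty$. Over the models satisfying (A1)--(A5) with binary $Z_k$ and uniform $X_\ell$, the largest type I and type II errors of any test of
\[
\phi_1(x)=0\qquad\text{against}\qquad\phi_1(x)=x/10
\]
add up to at least $1-o(1)$. If (A4) is relaxed to allow interactions $x_1^2z_k$, the same holds for the alternative $\phi_1(x)=x^2/10$.
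\end{theorem}

By the last statement, bounds on densities and variances alone cannot replace (A4).

\section{Discussion}\label{S:disc}

Under (A4), sparsity is needed to decide whether a linear effect is present, but not to decide whether an effect is linear. The nonlinear transcripts in a genomic study can therefore be sought without first recovering a dense genetic background. The results also allow non-constant error variance, which Li, Wang and Nettleton (2018) left open.

Several limitations remain. The interactions among covariates must be bilinear on the scale on which linearity is tested. The constant in (\ref{width}) is not optimized. For binary covariates the Curie--Weiss model loses its bounded covariance spectrum at spectral width $4$, and we do not know whether Theorem \ref{T:cum} holds up to that value. The tuning constants depend on $M$ and $r$, the bands are not asymptotically exact, and we have not studied finite-sample performance.

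\appendix
\section{Technical Details}

\subsection{A latent field}\label{A:field}

In this subsection and the next, $P$ is as in Theorem \ref{T:cum}. We use the Hubbard--Stratonovich representation in the manner of Bauerschmidt and Bodineau (2019). Give $(\Phi,U)$ the law proportional to
\[
\exp\{-\varphi^\top K^{-1}\varphi/2+(\varphi+\theta)^\top u\}\,d\varphi\prod_j\nu_j(du_j),
\]
and put $\Psi=\Phi+\theta$. Then $U\sim P^\theta$. Given $\Psi$, the $U_j$ are independent with laws $\nu_j^{\Psi_j}$, means $\Lambda_j'(\Psi_j)$ and variances $\Lambda_j''(\Psi_j)$. The negative log-density of $\Phi$ has Hessian
\[
H=K^{-1}-\diag\{\Lambda_j''(\Psi_j)\}\succeq\kappa I .
\]
Hence $\Psi$ satisfies the Poincar\'e and Gaussian concentration inequalities with constant $1/\kappa$ (Ledoux, 2001).

Since $\Lambda_j''\le M$, the centered laws $\nu_j^t$ are sub-Gaussian uniformly in $t$. By symmetrization, $f_j(U_j)$ is sub-Gaussian about its mean under $\nu_j^t$, with parameter $Cs_j$. The derivatives of $\bar f_j(t)=\int f_j\,d\nu_j^t$ are joint cumulants of $f_j(U_j)$ and $U_j$, so
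\begin{equation}\label{fbar}
|\bar f_j^{(k)}|\le C_ks_j,\qquad|\Lambda_j^{(k+1)}|\le C_k,\qquad k\ge1 .
\end{equation}

Consider the Langevin equation
\[
d\Phi_t=\{-K^{-1}\Phi_t+\Lambda'(\Psi_t)\}\,dt+\sqrt2\,d\mathsf B_t,\qquad
\Phi_0=0,\quad\Psi_t=\Phi_t+\theta,
\]
where $\mathsf B$ is a standard Brownian motion and $\Lambda'$ acts coordinatewise. Coupling with a stationary solution shows that $\Psi_t\to\Psi$ in the quadratic Wasserstein distance. Let $H_t$ be the Hessian at $\Psi_t$, and let $Q_{t,s}$ be the propagator of $\dot y=-H_ty$. Then $\|Q_{t,s}\|_{\rm op}\le e^{-\kappa(t-s)}$.

The noise is additive and the drift has bounded derivatives, so we may differentiate path by path. Write $\partial_a$ for the derivative in $\theta$ along $a$, and $\circ$ for the coordinatewise product. Then
\begin{align}
y_t^a:=\partial_a\Psi_t&=a+\int_0^tQ_{t,s}\{\Lambda''(\Psi_s)\circ a\}\,ds,
\qquad \dot y_t^a=-H_ty_t^a+K^{-1}a,\label{y}\\
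z_t:=\partial_a\partial_b\Psi_t&=\int_0^tQ_{t,s}\{\Lambda'''(\Psi_s)\circ y_s^a\circ y_s^b\}\,ds.\label{z}
\end{align}
In particular $\|y_t^a\|\le(1+M/\kappa)\|a\|$. Each higher derivative solves a linear equation with the same propagator and bounded forcing. It is therefore bounded uniformly in $t$, $\theta$ and the path. By (\ref{fbar}) and the Arzel\`a--Ascoli theorem,
\begin{equation}\label{limit}
\E\sum_j\bar f_j(\Psi_{tj})\to\E^\theta F\quad\text{as $t\to\infty$, together with all derivatives in $\theta$.}
\end{equation}

\begin{lemma}\label{L:basic}
(i) For every $\theta$, the variable $F-\E^\theta F$ is sub-Gaussian under $P^\theta$ with parameter $C\|F\|_+$. Consequently $\Sigma(\theta)\preceq CI$ and $|\E^\theta F-\E^{\theta'}F|\le C\|F\|_+\|\theta-\theta'\|$. This part needs only (A4).

(ii) Put $\bar v_j(\theta)=\E\Lambda_j''(\Psi_j)$. Then $\bar v_j(\theta)\ge ce^{-C\|\theta\|}$ and $\Sigma(\theta)\succeq\diag\{\bar v_j(\theta)\}$.
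\end{lemma}

\begin{proof}
(i) Given $\Psi$, $F$ is a sum of independent terms with sub-Gaussian parameters $Cs_j$. Its conditional mean is $C\|F\|_+$-Lipschitz in $\Psi$ by (\ref{fbar}). This proves the first claim. The last follows from $\partial_a\E^\theta F=\mathrm{Cov}^\theta(F,a^\top U)$.

(ii) The bound on $\Sigma(\theta)$ is the law of total covariance. At $\theta=0$, the Poincar\'e inequality gives
\[
1/M\le\Var(U_j)=\bar v_j(0)+\Var\{\Lambda_j'(\Psi_j)\}\le(1+M/\kappa)\,\bar v_j(0).
\]
By (\ref{y}), the solutions $\Psi_t$ for the tilts $\theta$ and $0$ stay within $C\|\theta\|$ of each other. By (A4), $\ln\Lambda_j''$ is Lipschitz. Letting $t\to\infty$ gives $\bar v_j(\theta)\ge e^{-C\|\theta\|}\bar v_j(0)$.
\end{proof}

\subsection{Proof of Theorem \ref{T:cum}}

We show that $y_t^a$ is small in $\ell_4$ whenever $\Sigma(\theta)a$ is. Expressing covariances through derivatives of the dynamics goes back to Helffer and Sj\"ostrand (1994). Applying the Poincar\'e inequality to such a derivative is in the spirit of Chatterjee (2009). Here the resulting bound involves the norm of $y^a$ again, with a coefficient below one. Put
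\[
\mathcal N_a=\limsup_{t\to\infty}(\E\|y_t^a\|_4^4)^{1/4}<\infty .
\]

\textit{Step 1: the derivative of $y_t^a$ with respect to the noise.}
Let $D$ be the Malliavin derivative, so that $D_e$ is the derivative under the shift of $\mathsf B$ by $\int_0^\cdot e_u\,du$, for square integrable $e$. We have $D_e\Psi_s=\sqrt2\int_0^sQ_{s,u}e_u\,du$. By the Cauchy--Schwarz inequality, $\|D\Psi_s\|_{\rm op}\le\kappa^{-1/2}$. Differentiating the differential equation in (\ref{y}) gives the operator identity
\[
Dy_t^a=\int_0^tQ_{t,s}\,\diag\{\Lambda'''(\Psi_s)\circ y_s^a\}\,D\Psi_s\,ds .
\]
For an operator $\mathcal O$ with values in $\mathbb R^p$, let $\|\mathcal O\|_{S_4}^4=\mathrm{tr}\{(\mathcal O\mathcal O^*)^2\}$. This Schatten norm equals the $\ell_4$ norm on diagonal matrices, and multiplication by an operator increases it by at most the operator norm. So
\[
\|Dy_t^a\|_{S_4}\le0.15\,\kappa\int_0^te^{-\kappa(t-s)}\|y_s^a\|_4\,ds .
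\]
Also $\sum_j(\mathcal O\mathcal O^*)_{jj}^2\le\|\mathcal O\|_{S_4}^4$, that is, $\sum_j\|Dy_{tj}^a\|^4\le\|Dy_t^a\|_{S_4}^4$. Put $q_{tj}=(\E\|Dy_{tj}^a\|^4)^{1/4}$. Minkowski's inequality yields
\begin{equation}\label{q}
\limsup_{t\to\infty}\Big(\sum_jq_{tj}^4\Big)^{1/4}\le0.15\,\mathcal N_a .
\end{equation}

\textit{Step 2: fluctuations of one coordinate.}
Let $\xi=y_{tj}^a-\E y_{tj}^a$. The Gaussian Poincar\'e inequality, applied to $\xi$ and to $\xi^2$, gives
\[
\E\xi^2\le q_{tj}^2,\qquad \E\xi^4\le q_{tj}^4+4(\E\xi^4)^{1/2}q_{tj}^2 .
\]
Hence $(\E\xi^4)^{1/4}\le(2+\sqrt5)^{1/2}q_{tj}\le2.1\,q_{tj}$.

Let $w_{tj}=\Lambda_j''(\Psi_{tj})$ and $\bar y_{tj}=\E(w_{tj}y_{tj}^a)/\E w_{tj}$. By (A4), $\|D\ln w_{tj}\|\le1.2$. Gaussian concentration and Jensen's inequality give
\[
\E w_{tj}^2\le\exp(2\E\ln w_{tj}+2.88)\le e^{2.88}(\E w_{tj})^2 .
\]
Therefore $|\bar y_{tj}-\E y_{tj}^a|=|\E(w_{tj}\xi)|/\E w_{tj}\le e^{1.44}q_{tj}\le4.23\,q_{tj}$, and
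\begin{equation}\label{fluct}
\{\E(y_{tj}^a-\bar y_{tj})^4\}^{1/4}\le6.33\,q_{tj}.
\end{equation}

\textit{Step 3: closing the bound.}
Note that $\E(w_{tj}y_{tj}^a)=\partial_a\E\Lambda_j'(\Psi_{tj})$. By (\ref{limit}) with $F=U_j$, we get $\bar y_{tj}\to\{\Sigma(\theta)a\}_j/\bar v_j(\theta)$. Since $6.33\times0.15<0.95$, (\ref{q}) and (\ref{fluct}) give
\[
\mathcal N_a\le\frac{\|\Sigma(\theta)a\|_4}{\min_j\bar v_j(\theta)}+0.95\,\mathcal N_a .
\]
By Lemma \ref{L:basic}(ii), $\mathcal N_a\le Ce^{C\|\theta\|}\|\Sigma(\theta)a\|_4$.

\textit{Step 4: the cumulant.}
By (\ref{limit}),
\[
\cum^\theta(F,a^\top U,b^\top U)=\partial_a\partial_b\E^\theta F
=\lim_{t\to\infty}\E\sum_j\{\bar f_j''(\Psi_{tj})y_{tj}^ay_{tj}^b+\bar f_j'(\Psi_{tj})z_{tj}\}.
\]
By (\ref{fbar}), the sum is at most $C\|F\|_+(\|y_t^a\|_4\|y_t^b\|_4+\|z_t\|)$ in absolute value. By (\ref{z}), $\limsup_t\E\|z_t\|\le C\mathcal N_a\mathcal N_b$. The cumulant is thus bounded by $C\|F\|_+\mathcal N_a\mathcal N_b$, and Step 3 completes the proof. \qed

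\subsection{Proof of Theorem \ref{T:deconf}}

We return to the notation of Section \ref{S:weights}. The matrix inequality in (A4) passes to principal submatrices. With (A5), this shows that Theorem \ref{T:cum} and Lemma \ref{L:basic} apply to the law of $W$ given $X=0$. Also $\|\gamma\|\le\|K\|_{\rm op}\le M$.

\textit{Step 1: the function $G$.}
Let $h\le1/M$, $\|\lambda\|\le1/h$ and $\delta=\gamma-\lambda$. Condition on $X,X'\in[0,h]$, and put $\bar X=(X+X')/2$. The factor $e^{-S\lambda^\top\Delta}$ tilts the laws of $W$ and $W'$ to $P^{\theta_+}$ and $P^{\theta_-}$, where $\theta_\pm=\bar X\gamma\pm S\delta$. Its conditional mean $w$ lies between two positive constants, by Lemma \ref{L:basic}(i) and $\|S\lambda\|\le1/2$. The tilted mean of $\Delta$ is
\[
\bar\Delta=\E^{\theta_+}W-\E^{\theta_-}W=S\int_{-1}^1\Sigma(\bar X\gamma+uS\delta)\,\delta\,du .
\]
Therefore
\begin{align}
G(\lambda)&=\E\Big\{S^2w\int_{-1}^1\Sigma(\bar X\gamma+uS\delta)\,\delta\,du\Big\},\label{G}\\
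-\nabla G(\lambda)&=\E\big[S^2w\{\Sigma(\theta_+)+\Sigma(\theta_-)+\bar\Delta\bar\Delta^\top\}\big].\notag
\end{align}
In particular $G(\gamma)=0$. We have $\|\theta_\pm\|\le3/2$, and $ch^4\le\E S^2\le Ch^4$ by (A5). Lemma \ref{L:basic} gives
\[
C_1^{-1}h^4I\preceq-\nabla G(\lambda)\preceq C_1h^4I ,
\]
with $C_1\ge1$ independent of $h$. Set $\eta=1/(C_1h^4)$, $c_1=1/(2C_1^2)$ and $C_2=M/c_1$. On the ball of radius $1/h$, the map $\lambda\mapsto\lambda+\eta G(\lambda)$ is a contraction with factor $1-2c_1$, and $\eta\|G(0)\|\le M$. We require $h(2M+C_2)\le1$, and Step 3 imposes one more bound on $h$.

\textit{Step 2: the iteration.}
Write $\wh G_t-G(\lambda_t)=\xi_0+\cdots+\xi_t$, where
\[
\xi_t=d_t\{\ave_t([\zeta_t]_R\Delta)-\E(\zeta_t\Delta)\}
\]
and the expectation holds the earlier batches fixed. We prove by induction on $t$ that
\begin{equation}\label{induct}
\|\wh G_t-G(\lambda_t)\|_\infty\le A_1\rho/2,\qquad d_{t+1}\le M(1-c_1)^t .
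\end{equation}
Assume (\ref{induct}) at all earlier times. Then $\lambda_0,\ldots,\lambda_t$ have norm at most $C_2$. The set
\[
\mathcal A_t=\bigcup_{u\le t}\{j:|G_j(\lambda_u)|>A_1\rho/2\}
\]
is determined by the earlier batches. It has at most $CT/\rho^2$ elements, because $\|G(\lambda_u)\|\le C$.

The vector $\Delta$ is sub-Gaussian by Lemma \ref{L:basic}(i) for the law of $U$. By the mean value theorem, $\zeta_t$ has bounded moments of every order. Apply Lemma \ref{L:mean}(a) to each coordinate, and to the span of the coordinates in $\mathcal A_t$. Since $R\tau\le1$, the first application gives
\[
\|\xi_t\|_\infty\le Cd_t(t+1)^2\rho ,
\]
with $C$ independent of $A_1$. For the second, $1/n\le\rho^{2+1/(2r)}$ implies $(|\mathcal A_t|+L)/n_t\le CT^2\rho^{1/(2r)}=o(1/R)$. Hence, for large $n$,
\[
\eta\,\|(\xi_t)_{\mathcal A_t}\|\le c_1d_t .
\]

The sum of $d_u(u+1)^2$ over $u\le t$ is bounded, so the first part of (\ref{induct}) holds for a large constant $A_1$. By the threshold rule, $\lambda_t$ and $\lambda_{t+1}$ then vanish outside $\mathcal A_t$. For $t=0$, the same rule gives $d_1\le\eta\|G(0)\|\le M$. For $t\ge1$, soft thresholding is coordinatewise $1$-Lipschitz, so
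\[
d_{t+1}\le\|\lambda_t+\eta G(\lambda_t)-\lambda_{t-1}-\eta G(\lambda_{t-1})\|+\eta\|(\xi_t)_{\mathcal A_t}\|\le(1-c_1)d_t .
\]
This proves (\ref{induct}). Over all $t$ and $\ell$, the failure probability is at most $Ce^{-3L}$.

The threshold rule also gives $\|\wh G_T\|_\infty\le A_1\rho+d_{T+1}/\eta$. With $A_0=1/c_1$ we obtain $\|G(\lambda_T)\|_\infty\le C\rho$, and so
\begin{equation}\label{balance}
\|G(\lambda_T)\|_4^2\le\|G(\lambda_T)\|_\infty\|G(\lambda_T)\|\le C\rho .
\end{equation}

\textit{Step 3: from balance to curvature.}
Now let $\delta=\gamma-\lambda_T$. For a unit vector $a$,
\[
\frac{d}{du}\,a^\top\Sigma(u\theta)\delta=\cum^{u\theta}(a^\top W,\delta^\top W,\theta^\top W).
\]
Let $\|\theta\|\le M+C_2$ and $u\in[0,1]$. By Theorem \ref{T:cum}, the derivative of $\Sigma(u\theta)\delta$ has Euclidean norm, and hence $\ell_4$ norm, at most $C_3\|\theta\|\,\|\Sigma(u\theta)\delta\|_4$. Here $C_3$ is independent of $h$. Gronwall's inequality gives
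\begin{equation}\label{gronwall}
\|\Sigma(\theta)\delta-\Sigma(0)\delta\|_4\le(e^{C_3\|\theta\|}-1)\,\|\Sigma(0)\delta\|_4 .
\end{equation}
Fix $h$ so that $\exp\{C_3h(2M+C_2)\}\le3/2$. By (\ref{G}), the vector $G(\lambda_T)/\{2\E(S^2w)\}$ is an average of vectors $\Sigma(\theta)\delta$ with $\|\theta\|\le h(2M+C_2)$. Hence (\ref{gronwall}) gives $\|\Sigma(0)\delta\|_4\le C\|G(\lambda_T)\|_4$.

By (\ref{balance}) and (\ref{gronwall}), $\|\Sigma(x\delta)\delta\|_4^2\le C\rho$ for all $x\in[0,1]$. Assumption (A2) implies $\E(\varepsilon\mid U)=0$, so $m_\ell(x)=\phi_\ell(x)+\E^{x\delta}F$. Now (\ref{curv}) and Theorem \ref{T:cum} give $\|(m_\ell-\phi_\ell)''\|_\infty\le C\rho$.

\textit{Step 4: moments.}
The variable $X$ has bounded variance and $\Pr(0\le X\le1)\ge1/M$, so $\E|X|\le C$. By Lemma \ref{L:basic}(i) and (A1), the conditional means of $Y$ and $\lambda_T^\top W$ given $X=x$ change by at most $C(1+|x-x'|)$ between $x$ and $x'$. For $x\in[0,1]$ they are thus within $C$ of the unconditional means. Moreover, $|\lambda_T^\top(\overline W-\E W)|\le1$ except with probability $2e^{-cn}$. So, given $X=x\in[0,1]$, both $Y$ and $\ln\omega_\ell$ are sub-Gaussian with bounded means. This gives (\ref{moments}). \qed

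\subsection{Proofs of Theorems \ref{T:select} and \ref{T:est}}

Condition on $\mathcal D_1$ and $\mathcal D_2$, on the event of Theorem \ref{T:deconf}, and drop the index $\ell$. Let $\pi(x)$ be the density of $X$ times $\E(\omega\mid X=x)$. On $[0,1]$ we have $c\le\pi\le C$ and $|m|\le C$, and $m-g$ is within $C\rho$ of an affine function.

The definition of $\rho$ gives
\begin{equation}\label{rates}
\sqrt L/n\le\rho^{2+1/(2r)},\qquad \tau\le\rho\le\tau^{4r/(4r+1)},\qquad N_0\le CN .
\end{equation}
We apply Lemma \ref{L:mean}(b) with sample size $\lfloor n/5\rfloor$, $b^2\le CN$ and $k\le CN$. By (\ref{rates}), $R^2b^2(k+L)/n\le C$ and $\rho^2\le\tau$. The bound of the lemma therefore reduces to
\begin{equation}\label{simple}
C\{(k+L)/n\}^{1/2}.
\end{equation}
We use it $O(p_2N)$ times, so the total failure probability is at most $Ce^{-4L}$.

\begin{proof}[Proof of Theorem \ref{T:est}]
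Let $B=B_{N_0}$, $\Gamma=\int BB^\top\pi$ and $\vartheta=\int Bm\pi$. Let $\wh\Gamma$ and $\wh\vartheta$ be the two averages in (\ref{fit}). By (\ref{simple}) with $k=1$, $\|\wh\vartheta-\vartheta\|_\infty\le C\tau$. Applied to products of two basis functions divided by $\sqrt{N_0}$, it also shows that the entries of $\wh\Gamma-\Gamma$ are at most $C\sqrt{N_0}\,\tau=o(1)$. Both matrices are block diagonal with blocks of size $r+1$, and $\Gamma\succeq cI$. Hence $\wh\Gamma^{-1}$ is bounded on $\ell_\infty$.

By (A3) and Taylor's theorem, there is $\beta$ with $\|m-B^\top\beta\|_\infty\le C(N_0^{-r}+\rho)$ and $\|\beta\|_\infty\le CN_0^{-1/2}$. Then
\[
\|\wh\vartheta-\wh\Gamma\beta\|_\infty
\le\|\wh\vartheta-\vartheta\|_\infty+\|\vartheta-\Gamma\beta\|_\infty+\|(\Gamma-\wh\Gamma)\beta\|_\infty
\le C\tau+CN_0^{-1/2}(N_0^{-r}+\rho).
\]
It follows that $\|\wh m-m\|_\infty\le C(\sqrt{N_0}\,\tau+N_0^{-r}+\rho)\le C\tau^{2r/(2r+1)}$. The operator $I-\Pi$ removes affine functions and is bounded in the uniform norm, which proves the theorem.
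\end{proof}

\begin{proof}[Proof of Theorem \ref{T:select}]
The same argument for the affine basis gives $\|\wh l\|_\infty\le C$, and $\|\wh l-m\|_\infty\le C\rho$ if $g=0$. Condition also on $\mathcal D_3$, and now put $\vartheta=\int B_N(m-\wh l)\pi$.

If $g=0$, Bessel's inequality gives $\|\vartheta\|\le C\rho$. In general, $m-\wh l$ is within $C\rho$ of some $B_N^\top\beta$, and $\int B_NB_N^\top\pi\succeq cI$. Hence
\[
\|\vartheta\|\ge c\|\beta\|-C\rho\ge c\|m-\wh l\|_2-C\rho\ge c\|g\|_2-C\rho .
\]

Apply (\ref{simple}) to $\wh\vartheta^{(5)}$ on the whole space and along $\vartheta$. Given $\mathcal D_5$, apply it to $\wh\vartheta^{(4)}$ along $\wh\vartheta^{(5)}$. This yields
\[
\big|\wh\vartheta^{(4)\top}\wh\vartheta^{(5)}-\|\vartheta\|^2\big|
\le C\tau\big(\|\vartheta\|+\sqrt{N/n}+\tau\big)\le\tfrac12\|\vartheta\|^2+C\rho^2 ,
\]
because $\tau\sqrt{N/n}=\sqrt{LN}/n\le C\rho^2$ by (\ref{rates}). For a large $A_2$, no component with $g=0$ is selected. Every component for which $\|g\|_2$ exceeds a large enough multiple of $\rho$ is selected.
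\end{proof}

\subsection{Proofs of Theorems \ref{T:lower} and \ref{T:slope}}

\begin{proof}[Proof of Theorem \ref{T:lower}]
Let $Y\in\{-1,1\}$ have conditional mean $0$ under the null model and $g(X_\ell)$ under an alternative. The likelihood ratio of one observation is $1+Yg(X_\ell)$. Draw $\ell$ uniformly, and draw $g$ from a prior on functions orthogonal to the affine ones. The $\chi^2$ divergence of the mixture from the null is at most
\[
p_2^{-1}\,\E\exp\Big(n\int gg^*\Big),
\]
where $g^*$ is an independent copy of $g$. Let $\psi$ be smooth and supported in $(0,1)$, with $\int\psi=\int x\psi=0$ and $\|\psi\|_2=1$.

For (i), take $g(x)=c\rho\sum_{k=1}^N\sigma_k\psi(Nx-k+1)$, with $N=\lceil\rho^{-1/r}\rceil$ and independent random signs $\sigma_k$. Then $\|g\|_2=c\rho$, and (A1)--(A5) hold for small $c$. The expectation is at most
\[
\exp\min\{c^2n\rho^2,\ c^4n^2\rho^4/(2N)\}\le e^{c^2L}.
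\]
For (ii), take $g(x)=cN_0^{-r}\psi(N_0x)$. The expectation is again at most $e^{c^2L}$, and $\|g\|_\infty$ is of order $(L/n)^{r/(2r+1)}$.

Since $L\le2\ln p_2$, the divergence tends to zero for small $c$ in both cases. Any test between the null and the mixture thus has total error at least $1-o(1)$, which gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:slope}]
Let the $X_\ell$ be independent and uniform, and write $X=X_1$. For $\mathcal I\subset\{1,\ldots,p_1\}$ of size $n$, put $V=n^{-1/2}\sum_{k\in\mathcal I}(2Z_k-1)$. Under $P_{\mathcal I}$, the conditional law of $Z$ is the uniform law on $\{0,1\}^{p_1}$ tilted by $e^{XV/5}$, and
\[
Y=X/10-V/2+\varepsilon
\]
with an independent $\varepsilon\sim N(0,1)$. The interaction matrix has extreme eigenvalues $\pm2/5$, so Example 1 applies. Also $\sum_k\alpha_k^2=1$, and
\[
\mu_x:=\E(Y\mid X=x)=x/10-\tfrac12\sqrt n\tanh\{x/(5\sqrt n)\}=O(1/n).
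\]
Thus (A1)--(A5) hold.

The law of $(X,Y)$ does not depend on $\mathcal I$. Let $P_*$ keep this law and make $Z$ uniform and independent of everything else. Let $\varphi$ be the standard normal density. By Jensen's inequality, the conditional density of $Y$ given $X=x$ is at least $e^{-1/8}\varphi(y-\mu_x)$. So $\mathcal L_{\mathcal I}=dP_{\mathcal I}/dP_*$ satisfies
\[
\E_*\mathcal L_{\mathcal I}^2\le e^{1/8}\,\E_*\exp\{2XV/5+(X/10-V/2-\mu_X)^2\}\le C,
\]
because $\E_*e^{tV}\le e^{t^2/2}$.

Given $(X,Y)$, the ratio $\mathcal L_{\mathcal I}$ is a symmetric function of $n$ i.i.d.\ variables and has mean one. If two copies of such a function share $k$ arguments, their covariance is at most $k/n$ times the variance (Hoeffding, 1948, Theorem 5.1). Hence $\E_*(\mathcal L_{\mathcal I}\mathcal L_{\mathcal I'})\le1+C|\mathcal I\cap\mathcal I'|/n$. Draw $\mathcal I$ and $\mathcal I'$ uniformly and independently. The hypergeometric moment generating function is at most the binomial one, so the mixture of the $P_{\mathcal I}^{\otimes n}$ has
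\[
1+\chi^2\le\E e^{C|\mathcal I\cap\mathcal I'|}\le\exp\{(e^C-1)n^2/p_1\}\to1
\]
with respect to $P_*^{\otimes n}$.

Finally, obtain $P_0$ from $P_*$ by replacing $Y$ with $Y-\mu_X$. Under $P_0$ all components vanish and (A1)--(A5) hold. Since $Y$ contains an independent standard normal term, the Kullback--Leibler divergence between $P_0^{\otimes n}$ and $P_*^{\otimes n}$ is at most $n\sup_x\mu_x^2/2\to0$. This proves the first claim. For the second, replace $X$ by $X^2$ in the tilt and in the equation for $Y$. The calculation is unchanged.
\end{proof}

\subsection{A technical lemma}

\begin{lemma}\label{L:mean}
Let $\zeta$ be a random variable and $\Xi$ a random vector such that one of the following holds.
\begin{enumerate}
\item[(a)] $\E|\zeta|^j\le C_j$ and $(\E|u^\top\Xi|^j)^{1/j}\le C\sqrt j$ for all $j\ge1$ and unit $u$. In this case put $b=1$.
\item[(b)] $\E(|\zeta|^j\mid\Xi)\le C_j$ for all $j\ge1$, $\E(\Xi\Xi^\top)\preceq CI$ and $\|\Xi\|\le Cb$.
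\end{enumerate}
Let $\wh\vartheta$ be the average of $n'$ independent copies of $[\zeta]_R\,\Xi$. With probability at least $1-2e^{-6L}$, the projection of $\wh\vartheta-\E(\zeta\Xi)$ on a given subspace of dimension $k$ has norm at most
\[
C\big[\{(k+L)/n'\}^{1/2}+Rb(k+L)/n'+\rho^2\big].
\]
\end{lemma}

\begin{proof}
Fix a unit vector $u$. By the Cauchy--Schwarz and Markov inequalities, clipping changes the mean of $\zeta u^\top\Xi$ by at most $CR^{-8r}(\E|\zeta|^{16r+2})^{1/2}\le C\rho^2$. In both cases, for $j\ge2$,
\[
\E\big|[\zeta]_R\,u^\top\Xi\big|^j\le R^{j-2}\,\E(\zeta^2|u^\top\Xi|^j)\le C\,j!\,(CRb)^{j-2}.
\]
Bernstein's inequality bounds $|u^\top(\wh\vartheta-\E\wh\vartheta)|$ by $C(\sqrt{z/n'}+Rbz/n')$, except with probability $2e^{-z}$. Take $z=2k+6L$ and a union bound over a $1/2$-net of the unit sphere of the subspace with at most $5^k$ points.
\end{proof}

\section*{References}
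\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Athey, S., Imbens, G. and Wager, S. (2018). Approximate residual balancing. \textit{J. R. Stat. Soc. B} 80.
\item Bach, P., Klaassen, S., Kueck, J. and Spindler, M. (2020). Uniform inference in high-dimensional generalized additive models. arXiv:2004.01623.
\item Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. \textit{J. Funct. Anal.} 276.
\item Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. \textit{Ann. Statist.} 50.
\item Breitung, J., Mayer, A. and Wied, D. (2022). Asymptotic properties of endogeneity corrections using nonlinear transformations. arXiv:2207.09246.
\item Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \textit{Ann. Statist.} 45.
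\item Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \textit{Probab. Theory Related Fields} 143.
\item Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. \textit{Ann. Statist.} 49.
\item Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\item Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. \textit{Stochastic Process. Appl.} 150.
\item Helffer, B. and Sj\"ostrand, J. (1994). On the correlation for Kac-like models in the convex case. \textit{J. Stat. Phys.} 74.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \textit{Ann. Math. Statist.} 19.
\item Huang, J., Wei, F. and Ma, S. (2012). Semiparametric regression pursuit. \textit{Statist. Sinica} 22.
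\item Ingster, Yu. and Suslina, I. (2003). \textit{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\item Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
\item Kotekal, S. and Gao, C. (2023). Minimax signal detection in sparse additive models. arXiv:2304.09398.
\item Ledoux, M. (2001). \textit{The Concentration of Measure Phenomenon}. American Mathematical Society.
\item Li, X., Wang, L. and Nettleton, D. (2018). Sparse model identification and learning for ultra-high-dimensional additive partially linear models. arXiv:1811.00488.
\item Lian, H., Liang, H. and Ruppert, D. (2015). Separation of covariates into nonparametric and parametric parts in high-dimensional partially linear additive models. \textit{Statist. Sinica} 25.
\item Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. \textit{J. R. Stat. Soc. B} 62.
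\item Nguyen, L., Liu, J., Scheinberg, K. and Tak\'a\v c, M. (2017). SARAH: a novel method for machine learning problems using stochastic recursive gradient. \textit{ICML}.
\item Park, S. and Gupta, S. (2012). Handling endogenous regressors by joint estimation using copulas. \textit{Marketing Sci.} 31.
\item Vuffray, M., Misra, S., Lokhov, A. and Chertkov, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. \textit{NeurIPS}.
\item Wahl, M. (2014). Variable selection in high-dimensional additive models based on norms of projections. arXiv:1406.0052.
\item Yang, Z., Ning, Y. and Liu, H. (2018). On semiparametric exponential family graphical models. \textit{J. Mach. Learn. Res.} 19.
\item Zhang, H. H., Cheng, G. and Liu, Y. (2011). Linear or nonlinear? Automatic structure discovery for partially linear models. \textit{J. Amer. Statist. Assoc.} 106.
\item Zhu, Y. and Bradic, J. (2018). Significance testing in non-sparse high-dimensional linear models. \textit{Electron. J. Stat.} 12.
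\end{list}

\end{document}
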